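# The Best Gaussian Approximation by Linear Transformations of a Symmetric Dirichlet Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf Y$ have the Dirichlet law with $n$ parameters equal to $\gamma$. We study the smallest distance between a linear transformation of $\mathbf Y$ and the standard Gaussian law on $\mathbb R^d$, for fixed $d$ and $\gamma$, as $n\to\infty$. It is $\exp(-\Theta(n^{1/3}\log n))$ if $d\le3$, and has order $1/n$ if $d\ge5$. If $d=4$, it lies between two negative powers of $n$ with exponents comparable to $1+\gamma^{-1/4}$. In that dimension the exact order is $n^{-3}$ for $\gamma>5/2$, and $n^{-4}$ for the uniform law on the simplex. These results hold for the $d_3$, $d_2$, convex, Kolmogorov and total variation distances.

*Key words and phrases.* Dirichlet-Ferguson measure; Gaussian approximation; Markov-Krein identity; spherical designs.

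## 1. Introduction

Consider the Dirichlet-Ferguson measure (Ferguson (1973)) whose parameter gives mass $\gamma>0$ to each of $n$ points. The total mass of the parameter is
$$\beta:=n\gamma .$$
The weights of the measure form a vector $\mathbf Y=(Y_1,\dots,Y_n)$ with law $\mathrm{Dir}(\gamma,\dots,\gamma)$, and its $d$-dimensional means are the vectors $A\mathbf Y$, where $A$ is a $d\times n$ matrix.

Extending Flint and Torrisi (2023), Torrisi (2023) bounded the distance between a vector of Dirichlet-Ferguson means and a Gaussian vector. His two examples are linear transformations of $\mathbf Y$. For them he obtained the rate $\beta^{-1/2}$ in the $d_3$ and $d_2$ distances, described as presumably optimal, and the rate $\beta^{-1/4}$ in the convex distance. His bounds contain an absolute third moment, so by Hölder's inequality no choice of $A$ brings them below the order $\beta^{-1/2}$.

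For $\gamma=1$, the vectors $A\mathbf Y$ include the marginals of a regular simplex. Their Gaussian approximation was studied by Brehm and Voigt (2000), Meckes and Meckes (2007) and Meckes (2009). In dimension one their densities are B-splines (Curry and Schoenberg (1966)), which Rzeszut and Wojciechowski (2025) compared with the Gaussian density for general knots, again through third moments. The faster rate $1/n$ is known for typical marginals of unconditional convex bodies (Klartag (2009)) and for typical weighted sums of independent variables with bounded fourth moments (Klartag and Sodin (2012)).

We ask how far these rates can be improved by choosing $A$. For a standard Gaussian vector $\mathbf N$ in $\mathbb R^d$, set
$$\Delta_d(n,\gamma):=\inf_A\mathfrak d(A\mathbf Y,\mathbf N),$$
where $\mathfrak d$ is any of the five distances named in the abstract. For the uniform law on the simplex, we prove the following matching upper and lower bounds.

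| Dimension (fixed) | Size of $\Delta_d(n,1)$ as $n\to\infty$ |
|---|---|
| $d=1,2,3$ | $\exp(-\Theta(n^{1/3}\log n))$ |
| $d=4$ | $\Theta(n^{-4})$ |
| $d\ge5$ | $\Theta(n^{-1})$ |

The first and last lines hold for every fixed $\gamma$ (Theorems 4.1 and 4.4). In dimension four the decay is always polynomial, but the exponent depends on $\gamma$ (Theorem 4.2). We find it exactly for $125/134<\gamma<25/16$ and for $\gamma>5/2$, and up to absolute factors otherwise. We do not determine the constant in the exponent when $d\le 3$. We know of no earlier superpolynomial rate for these vectors.

The proofs use the Markov-Krein identity to turn Gaussian approximation into a cubature problem with $n$ equal weights. To first order, the measure to be integrated has semicircular marginals. No such measure exists if $d\ge5$. If $d\le3$, one can project the uniform law on $S^3$, where $n$ points integrate polynomials up to a degree of order $n^{1/3}$. If $d=4$, the measure lies on $S^3$ itself. Its correction of order $1/\beta$ spreads through the ball, and only boundedly many points are available to represent this correction away from the sphere.

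Three ingredients come from earlier work:

- The inverse Markov-Krein transform of the Gaussian law was identified by Kerov (1998); see also Mergny and Potters (2022).
- Our constructions use the extension by Dai and Feng (2019) of the theorem of Bondarenko, Radchenko and Viazovska (2013) on spherical designs.
- The obstructions for $d\le4$ adapt the method of Bernstein (1937) for equal-weight quadrature. For the semicircle weight, the cubic relation between degree and number of nodes goes back to Kuijlaars (1993).

Section 2 introduces the cubature problem and Section 3 states the preliminary lemmas. The main theorems are stated and proved in Section 4 and applied in Section 5. The Appendix contains the proofs of the preliminary lemmas.

## 2. Dirichlet means and the Markov-Krein identity

We always assume $\beta\ge1$. Every linear transformation of $\mathbf Y$ can be written as
$$\mathbf X=2\sqrt\beta\sum_{j=1}^nY_jx_j ,$$
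and we call $x_1,\dots,x_n\in\mathbb R^d$ its *nodes*. Repetitions are allowed. We write $\mathcal P_t$ for the polynomials of degree at most $t$, and $\mu(f)$ for $\int f\,\mathrm d\mu$. The positive constants $c,C$ may change from line to line.

**Lemma 2.1.** *There is a symmetric probability measure $\rho=\rho_\beta$ on $\mathbb R$, with finite moments $m_k$, such that:*

*(i) For a standard Gaussian variable $N$, $\operatorname{Re}z>0$ and $\theta\in\mathbb R$,*
$$\mathbb E[(z-i\theta N)^{-\beta}]=\exp\Big(-\beta\int\log(z-2i\sqrt\beta\,\theta y)\,\rho(\mathrm dy)\Big).$$

*(ii) The orthonormal polynomials of $\rho$ satisfy $P_{-1}=0$, $P_0=1$ and*
$$2yP_k=b_{k+1}P_{k+1}+b_kP_{k-1},\qquad b_k:=\sqrt{1+k/\beta}.$$

*(iii) For $k\ge1$,*
$$4m_{2k}=\frac{2k-1}{\beta}m_{2k-2}+\sum_{j=0}^{k-1}m_{2j}m_{2k-2-2j}.$$

This is the orthogonality measure of the associated Hermite polynomials of Askey and Wimp (1984), dilated by $1/(2\sqrt\beta)$. See Nakano, Trinh and Trinh (2025, Theorem I.1(i)) for (i), and Duy and Shirai (2015) for (ii) and (iii). It follows that $4m_2=1+1/\beta$ and that $m_4\to1/8$ as $\beta\to\infty$. Iterating (ii) gives $m_{2k}\le(1+k/\beta)^k$.

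Define linear functionals $L$ and $D$ on the polynomials on $\mathbb R^d$ by
$$L(\langle\xi,\cdot\rangle^k):=m_k|\xi|^k,\qquad D(p):=\gamma\sum_{j=1}^np(x_j)-\beta L(p).$$
The functional $L$ is well defined, because $m_k|\xi|^k$ is a homogeneous polynomial in $\xi$. It is rotation invariant, and we do not require it to be positive. The cubature errors are
$$\varepsilon_k:=\max_{|\xi|=1}|D(\langle\xi,\cdot\rangle^k)|.$$
Note that $\varepsilon_0=0$. If $\varepsilon_1=\varepsilon_2=0$, then $\mathbf X$ is centered with identity covariance.

Let $G$ have the Gamma law with shape $\beta$, independently of $\mathbf Y$ and $\mathbf N$. Let $\Phi$ and $\Psi$ be the characteristic functions of $(G\mathbf X/\beta,G/\sqrt\beta)$ and $(G\mathbf N/\beta,G/\sqrt\beta)$. The variables $GY_j$ are independent Gamma variables with shape $\gamma$. This classical fact and Lemma 2.1(i) give
$$
\begin{aligned}
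\Phi(\xi,v)&=\exp\Big(-\gamma\sum_j\log\Big(1-i\frac{v+2\langle\xi,x_j\rangle}{\sqrt\beta}\Big)\Big),\\
\Psi(\xi,v)&=\exp\Big(-\beta\int\log\Big(1-i\frac{v+2|\xi|y}{\sqrt\beta}\Big)\rho(\mathrm dy)\Big).
\end{aligned}\tag{2.1}
$$
Let $H$ be the difference of the two exponents, so that $\Phi=\Psi e^H$. The $K$-th derivative of $s\mapsto\log(1-is/\sqrt\beta)$ is bounded by $(K-1)!\,\beta^{-K/2}$ on $\mathbb R$. Hence, for $1\le K\le\beta$, Taylor's formula yields
$$
\Big|H(\xi,v)-\sum_{k=1}^{K-1}\frac{(2i)^kD(\langle\xi,\cdot\rangle^k)}{k(\sqrt\beta-iv)^k}\Big|
\le\Big(\frac2{\sqrt\beta}\Big)^K\Big(\gamma\sum_j|\langle\xi,x_j\rangle|^K+\beta(2|\xi|)^K\Big).\tag{2.2}
$$

## 3. Preliminaries

### 3.1. Distances

Each distance is the supremum of $|\mathbb Eg(\mathbf X)-\mathbb Eg(\mathbf N)|$ over a class of test functions. The smooth classes are those of Torrisi (2023). For $d_3$, the function $g$ is $C^3$ and its second and third partial derivatives are bounded by $1$. For $d_2$, it is $C^2$ and its gradient and Hessian have norm at most $1$. The Kolmogorov, convex and total variation distances, $d_K\le d_c\le d_{TV}$, use the indicators of lower orthants, convex Borel sets and all Borel sets, respectively.

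For a Schwartz function $g$ and each of the five distances,
$$|\mathbb Eg(\mathbf X)-\mathbb Eg(\mathbf N)|\le C_d\big(\|g\|_{C^3}+\|\partial_1\cdots\partial_dg\|_{L^1}\big)\,\mathfrak d(\mathbf X,\mathbf N).\tag{3.1}$$
For $d_K$ this follows by integration by parts.

Conversely, suppose that $\mathbf X$ is centered, with identity covariance and density $f$. Let $\varphi$ be the density of $\mathbf N$. Subtracting from a smooth test function its affine part at the origin, we get for all five distances
$$\mathfrak d(\mathbf X,\mathbf N)\le C_d\int(1+|x|^2)|f-\varphi|\,\mathrm dx=2C_d\int(1+|x|^2)(\varphi-f)_+\,\mathrm dx.\tag{3.2}$$

### 3.2. Cubature with equal weights

We write $\omega$ for the uniform probability on a unit sphere. The following is a special case of Dai and Feng (2019, Theorem 1.1).

**Lemma 3.1.** *Let $m\ge2$, and let $w$ be a probability density with respect to $\omega$ on $S^m$, with $B^{-1}\le w\le B$. For all integers $t\ge1$ and $M\ge C(m,B)t^m$, there are $z_1,\dots,z_M\in S^m$ such that $M^{-1}\sum_jp(z_j)=\omega(wp)$ for every $p\in\mathcal P_t$.*

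When $w=1$, such a family is called a *$t$-design*.

### 3.3. Preliminary lemmas

The first lemma converts cubature into Gaussian approximation.

**Lemma 3.2.** *Fix $d$ and let $T\ge2$ be an integer. Suppose that $|x_j|\le2d$ for all $j$, that $\varepsilon_2=0$, and that $\varepsilon_k=0$ for $k<T$.*

*(i) If $\beta\ge\beta_0(d)$ and $T\le\beta^{1/3}$, then $\mathfrak d(\mathbf X,\mathbf N)\le\beta^{C_d-T/5}$.*

*(ii) If $T$ is fixed, $\beta\to\infty$ and $\varepsilon_T+\varepsilon_{T+1}=O(1)$, then $\mathfrak d(\mathbf X,\mathbf N)=O(\beta^{-T/2})$.*

The next two lemmas go in the opposite direction.

**Lemma 3.3.** *Fix $d$. Consider a sequence of parameters and arbitrary nodes such that $\beta\to\infty$, $\gamma$ stays bounded away from zero, and $\mathfrak d(\mathbf X,\mathbf N)\to0$.*

*(i) We have $\max_j|x_j|=o(\sqrt\beta)$.*

*(ii) If $\mathfrak d(\mathbf X,\mathbf N)=o(\beta^{-T/2})$ for a fixed $T\ge1$, then $\varepsilon_k=o(\beta^{(k-T)/2})$ for every fixed $k$.*

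**Lemma 3.4.** *Let $d=1$ and suppose that $|X|\le\beta$ almost surely. There is an absolute constant $C$ such that, for $\beta\ge C$ and $1\le k\le\sqrt\beta$,*
$$\varepsilon_k\le\beta^{Ck}\big(\mathfrak d(X,N)+e^{-\beta}\big).$$

Finally, we compare $\rho$ with the semicircle law. Let $U_k$ be the Chebyshev polynomials of the second kind, and put $\alpha_k:=\rho(U_{2k})$. On $\mathbb R^4$ we set
$$u(x):=1-|x|^2,\qquad \bar p(s):=\int_{S^3}p(\sqrt s\,\theta)\,\omega(\mathrm d\theta).$$
Let $\lambda$ be the projection on $\mathbb R^4$ of the uniform law on $S^4$. Its density is proportional to $u^{-1/2}$ on the unit ball, and $\lambda(|x|^{2k})=(2)_k/(5/2)_k$, where $(a)_k$ is the rising factorial. In particular, $\lambda(u)=1/5$.

**Lemma 3.5.** *(i) We have $0<\alpha_1<\alpha_2<\cdots$, and $\alpha_k\le2k/\beta$ for $1\le k\le(\beta/2)^{1/3}$.*

*(ii) Let $d=4$. Then $\beta L(u)=-1$, and $\beta L(u^2q)\to\lambda(q)/2$ as $\beta\to\infty$ for every polynomial $q$. Consequently, if $p$ is divisible by $u$ and $f=\bar p$, then*
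$$\beta L(p)\to f'(1)+\int\frac{f(|x|^2)+u(x)f'(1)}{2u(x)^2}\,\lambda(\mathrm dx).\tag{3.3}$$

## 4. The best rates of Gaussian approximation

### 4.1. Dimension at most three

**Theorem 4.1.** *Let $d\le3$ and $\gamma_0>0$. There are positive constants $c,C,n_0$, depending only on $\gamma_0$, such that for all $n\ge n_0$ and $\gamma\ge\gamma_0$,*
$$\beta^{-Cn^{1/3}}\le\Delta_d(n,\gamma)\le\beta^{-cn^{1/3}}.$$

*Proof.* Projection on a set of coordinates does not increase any of the distances. It therefore suffices to prove the upper bound for $d=3$ and the lower bound for $d=1$.

*Step 1: The upper bound.* Let $t\ge1$ satisfy $48t^3\le\beta$. Put $c_0=0$ and $c_k=(2k+1)\alpha_k$ for $k\ge1$, and define
$$w(z):=1+\sum_{k=1}^t(-1)^kc_kU_{2k}(z_4),\qquad z\in S^3.$$
The recurrence for $U_k$ gives
$$\Big|\sum_{j=0}^k(-1)^jU_{2j}(\cos\theta)\Big|=\Big|\frac{\sin((2k+2)\theta)}{\sin2\theta}\Big|\le k+1.$$
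By Lemma 3.5(i) the sequence $c_k$ increases, so summation by parts yields
$$|w-1|\le2(t+1)c_t\le24t^3/\beta\le1/2.$$

For unit vectors $e,e'\in\mathbb R^4$, the Funk-Hecke formula reads
$$\int_{S^3}U_j(\langle z,e\rangle)U_k(\langle z,e'\rangle)\,\omega(\mathrm dz)=\mathbf 1\{j=k\}\frac{U_k(\langle e,e'\rangle)}{k+1}.$$
Thus $\omega(w)=1$. Take $e'=e_4$ and $e\perp e_4$. Since $U_{2k}(0)=(-1)^k$, the integral of $U_j(\langle z,e\rangle)$ against $w\omega$ equals $\rho(U_j)$ for all $j\le2t+1$. Hence the projection of $w\omega$ on $\mathbb R^3$ agrees with $L$ on $\mathcal P_{2t+1}$.

Choose $t=\lfloor c'n^{1/3}\rfloor$, with $c'=c'(\gamma_0)$ small. For large $n$ we have $48t^3\le\beta$ and $2t+2\le\beta^{1/3}$, and Lemma 3.1 provides $n$ points for $w$ in degree $2t+1$. Take their projections as nodes. Then $\varepsilon_k=0$ for $k<2t+2$, and Lemma 3.2(i) gives the upper bound.

*Step 2: An obstruction to approximate quadrature.* Let $d=1$ and $l=\lceil3n^{1/3}\rceil$, with $n$ so large that $10l\le\sqrt\beta$. We claim that every choice of nodes satisfies
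$$\max_{k\le10l}\varepsilon_k\ge3^{-14l}.\tag{4.1}$$
Suppose not. Let $[p]$ denote the sum of the absolute values of the coefficients of $p$. Then
$$\Big|\frac1n\sum_jp(x_j)-\rho(p)\Big|\le3^{-3l}\quad\text{whenever }p\in\mathcal P_{10l}\text{ and }[p]\le3^{10l+1}.\tag{4.2}$$
Lemma 2.1(ii) gives $[P_k]\le3^k$, so (4.2) applies to both test polynomials below.

Put $\theta=\pi/(2l)$, $y_*=b_l\cos\theta$ and
$$Q=(2l)^{-1/2}\sum_{j=1}^{4l-1}\sin(j\theta/2)P_{l+j}.$$
We have $\rho(Q^2)=1$. Since $b_k$ increases, the recurrence gives $\rho(yQ^2)\ge b_l\cos(\theta/2)$. Therefore
$$\rho((y-y_*)Q^2)\ge\cos(\theta/2)-\cos\theta\ge\frac3{8l^2}>3^{-3l}.$$
By (4.2), some node $x$ exceeds $y_*$.

Consider the ratios $r_k=P_k(x)/P_{k-1}(x)$. We have $r_1\ge2\cos\theta$. If $k<l$ and $r_k>0$, then
$$r_{k+1}=\frac{2x-b_k/r_k}{b_{k+1}}\ge2\cos\theta-\frac1{r_k}.$$
By induction, $r_k\ge\sin((k+1)\theta)/\sin(k\theta)$ for $1\le k<l$. It follows that $P_k(x)\ge2(k+1)/\pi$ for $k<l$, and so
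$$S:=\sum_{k<l}P_k(x)^2\ge l^3/8>3n.$$
The polynomial $R=S^{-1/2}\sum_{k<l}P_k(x)P_k$ satisfies $\rho(R^2)=1$, whereas $n^{-1}\sum_jR(x_j)^2\ge S/n>3$. This contradicts (4.2) and proves (4.1).

*Step 3: The lower bound.* We may assume $\mathfrak d(X,N)\le1/\beta$. By Lemma 3.3(i), this forces $|X|\le\beta$ once $n\ge n_0(\gamma_0)$. Lemma 3.4 and (4.1) give
$$\mathfrak d(X,N)+e^{-\beta}\ge\beta^{-Cl}.$$
Since $l\log\beta=o(\beta)$ uniformly in $\gamma\ge\gamma_0$, the claim follows. ∎

### 4.2. Dimension four

**Theorem 4.2.** *Fix $\gamma>0$ and let $n\to\infty$.*

*(i) There are absolute constants $c,C>0$ such that, for $n\ge n_0(\gamma)$,*
$$n^{-C(1+\gamma^{-1/4})}\le\Delta_4(n,\gamma)\le n^{-c(1+\gamma^{-1/4})}.$$

*(ii) We always have $\Delta_4(n,\gamma)=O(n^{-3})$. If $\gamma>5/2$, then $\Delta_4(n,\gamma)=\Theta(n^{-3})$.*

*(iii) If $125/134<\gamma<25/16$, then $\Delta_4(n,\gamma)=\Theta(n^{-4})$.*

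Our constructions put almost all nodes on $S^3$. The following lemma reduces them to the choice of the remaining nodes.

**Lemma 4.3.** *Fix $\gamma>0$ and an integer $T\ge3$. Suppose that for all large $n$ there are $n'=o(n)$ points $x_j\in\mathbb R^4$, with $|x_j|\le2$, such that*
$$D'(p):=\gamma\sum_{j\le n'}p(x_j)-\beta L(p)$$
*vanishes on $u\mathcal P_{T-3}$ and is $O(1)$ for each $p\in u\mathcal P_{T-1}$. Then $\Delta_4(n,\gamma)=O(n^{-T/2})$.*

*Proof.* A harmonic polynomial $h$ satisfies $L(h)=h(0)=\omega(h)$. On the harmonic polynomials of degree at most $T+1$, the functional
$$h\mapsto-\frac{D'(h)}{\gamma(n-n')}$$
therefore maps $1$ to $1$ and converges to $\omega$. It is thus represented by a polynomial density on $S^3$ that tends uniformly to $1$. By Lemma 3.1, we can add $n-n'$ nodes on $S^3$ so that $D(h)=0$ for all these $h$.

Every $p\in\mathcal P_k$ can be written as $h+uq$, with $h\in\mathcal P_k$ harmonic and $q\in\mathcal P_{k-2}$. Since $u$ vanishes at the added nodes, $D(p)=D'(uq)$ when $k\le T+1$. Now apply Lemma 3.2(ii). ∎

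*Proof of Theorem 4.2.*

*Step 1: The lower bounds.* Let $m\ge1$ be an integer, and suppose that
$$\liminf_{n\to\infty}n^{m+2}\Delta_4(n,\gamma)=0.\tag{4.3}$$
By Lemma 3.3(ii), along a subsequence there are nodes with $\varepsilon_k\to0$ for all $k\le2m+4$. Lemma 3.5(ii) then gives
$$2\gamma\sum_ju(x_j)^2q(x_j)\to\lambda(q),\qquad q\in\mathcal P_{2m}.$$
The choices $q=1$ and $q=u$ show that $\liminf\max_ju(x_j)\ge1/5$. Along a further subsequence, a node maximizing $u$ converges to a point $y$ with $a:=u(y)\in[1/5,1]$. Taking $q=R^2$ and keeping only this node, we obtain
$$2\gamma a^2K_m(y)\le1,\qquad\text{where}\quad K_m(y):=\max_{0\ne R\in\mathcal P_m}\frac{R(y)^2}{\lambda(R^2)}.\tag{4.4}$$

The quantity $K_m(y)$ is the sum of the squares at $y$ of an orthonormal basis of $\mathcal P_m$ in $L^2(\lambda)$. The constant and the coordinate functions give
$$K_1(y)=1+5|y|^2=6-5a.$$
In degree two we add $u-1/5$, whose variance is $8/175$, and nine harmonic quadratic forms. As $\lambda(|x|^4)=24/35$,
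$$K_2(y)=6-5a+\tfrac{175}8\big(a-\tfrac15\big)^2+9\cdot\tfrac{35}{24}(1-a)^2=20-40a+35a^2.$$
On $[1/5,1]$, both $a^2K_1$ and $a^2K_2$ are smallest at $a=1/5$, where they equal $1/5$ and $67/125$. Hence (4.3) is impossible for $m=1$ and $\gamma>5/2$, and also for $m=2$ and $\gamma>125/134$. This proves the lower bounds in (ii) and (iii).

For general $m$, let $j$ be the largest odd integer with $3(j-1)\le m$, so that $j\ge m/6$. On the unit ball, set
$$R(x)=\Big(\frac{\sin(j\arcsin(r/2))}{jr/2}\Big)^3,\qquad r=|x-y|.$$
This is a polynomial in $x$ of degree $3(j-1)$, with $R(y)=1$ and $|R|\le\min\{1,(2/(jr))^3\}$. Since $|y|^2\le4/5$, we have $\lambda(\{x:|x-y|\le r\})\le Cr^4$ for all $r>0$. Summing over dyadic shells gives $\lambda(R^2)\le Cj^{-4}$. Thus (4.4) forces $m\le C\gamma^{-1/4}$, which proves the lower bound in (i).

In the remaining steps we verify the hypotheses of Lemma 4.3. We put $M=\lfloor\sqrt n\rfloor$ and let $\mathcal Z\subset S^3$ be a $(T+1)$-design with $M$ points. For $E\subset S^3$ we write $E_a=\sqrt{1-a}\,E$, so that $u=a$ on $E_a$. By (3.3), $\beta L(p)=O(1)$ for every fixed $p$ divisible by $u$.

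*Step 2: The upper bound in (ii).* Take $T=6$ and the points of $\mathcal Z_{\tau_+}$ and $\mathcal Z_{\tau_-}$, where
$$\gamma M(\tau_+^j+\tau_-^j)=\beta L(u^j),\qquad j=1,2.$$
The right-hand sides tend to $-1$ and $1/2$. For large $n$ there are therefore real solutions, and $\tau_\pm=O(M^{-1/2})$.

For $p\in\mathcal P_7$, the value $D'(p)$ depends only on the rotational average of $p$. If $p\in u\mathcal P_3$, this average is a linear combination of $u$ and $u^2$, so $D'(p)=0$. The boundedness hypothesis holds because $M(\tau_+^j+\tau_-^j)=O(1)$ for every $j\ge1$.

*Step 3: The upper bound in (iii).* Take $T=8$ and $\mathcal C=\{\pm e_1,\dots,\pm e_4\}$. We use $\mathcal Z_{\tau_+}$, $\mathcal Z_{\tau_-}$, one copy of $\mathcal C_a$ with $0<a<1$, and $M$ copies of $\mathcal C_{-\eta}$. Here $\eta\in(0,1/M)$ is defined by
$$M\eta(1+\eta)^2=a(1-a)^2.\tag{4.5}$$

The space $u\mathcal P_5$ is spanned by the products $u^jh$, where $h$ is homogeneous and harmonic, $j\ge1$ and $2j+\deg h\le7$. If $\deg h\ge1$, then $L(u^jh)=0$ and $h$ sums to zero on $\mathcal Z$. If $\deg h\in\{1,2,3,5\}$, then $h$ also sums to zero on $\mathcal C$. If $\deg h=4$, then $j=1$, and the contributions of the copies of $\mathcal C$ cancel by (4.5). It remains to solve
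$$\gamma\big[8a^j+8M(-\eta)^j+M(\tau_+^j+\tau_-^j)\big]=\beta L(u^j),\qquad j=1,2,3.\tag{4.6}$$
The right-hand sides tend to $-1$, $1/2$ and $1/10$.

Let $a_0=(80\gamma)^{-1/3}$. The assumption on $\gamma$ gives $1/5<a_0<1$, so that
$$8\gamma a_0^2=\frac1{10a_0}<\frac12.$$
For $a$ in a small closed interval around $a_0$, the first two equations prescribe $\tau_++\tau_-=O(1/M)$ and a positive value of $\tau_+^2+\tau_-^2$ of order $1/M$. For large $n$ they have real solutions $\tau_\pm=O(M^{-1/2})$, continuous in $a$.

With these solutions, the difference of the two sides of the third equation tends to $8\gamma a^3-1/10$, uniformly on the interval. This function changes sign at $a_0$, so (4.6) is solvable for large $n$. Boundedness on $u\mathcal P_7$ follows as in Step 2, using also $M\eta\le1$.

*Step 4: The upper bound in (i).* Take $T=\lfloor c_*\gamma^{-1/4}\rfloor$, where $c_*\in(0,1)$ is a small absolute constant. By Step 2 we may assume $T\ge7$, and hence $\gamma<1$.

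We split the measure $\frac12u^{-2}\lambda$ appearing in (3.3) into a part with bounded density and a part near the sphere. On the unit ball put $W=\frac12\min\{u^{-2},\kappa\}$, where $\kappa\ge4$ is the least number for which $M_1:=\lambda(W)/\gamma$ is an integer. The integral $\lambda(W)$ is continuous in $\kappa$ and tends to infinity with $\kappa$. Hence $\kappa$ exists and is bounded by an absolute constant.

Let $\nu$ be the image of $(\frac12u^{-2}-W)\lambda$ under $x\mapsto|x|^2$. It is an infinite diffuse measure on $[1/2,1)$, and $\int(1-s)^2\nu(\mathrm ds)<\infty$. Fix a $T$-design $\Xi\subset S^3$ with $M_2\le CT^3$ points. Choose $1/2=s_0<s_1<\cdots$, increasing to $1$, with $\nu([s_{j-1},s_j))=\gamma M_2$.

Give $u\mathcal P_{T-3}$ the norm $\|p\|=\min_{b\in\mathbb R}\lambda(|p+b|)$, and write $f=\bar p$. Regard $p$ as a function of $(\theta\sin\vartheta,\cos\vartheta)\in S^4$, where $\theta\in S^3$. Then
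$$\int_{1/2}^1|f'(s)|\,\mathrm ds=\int_{\pi/4}^{\pi/2}\Big|\frac{\mathrm d}{\mathrm d\vartheta}f(\sin^2\vartheta)\Big|\mathrm d\vartheta\le C\|\nabla_{S^4}\,p\|_{L^1(S^4)}\le CT\|p\|.$$
The last step is Bernstein's $L^1$ inequality for trigonometric polynomials, applied to $p+b$ along the rotations in each coordinate plane. Consequently, if $c_*$ is small, then for every $J$,
$$\Big|\int_{[1/2,s_J)}f\,\mathrm d\nu-\gamma M_2\sum_{j=1}^Jf(s_j)\Big|\le\gamma M_2\int_{1/2}^1|f'|\le C\gamma T^4\|p\|\le\frac{\|p\|}8.\tag{4.7}$$

The limit in (3.3) equals
$$\lambda(Wp)+\int_{[1/2,s_J)}f\,\mathrm d\nu+B_Jf'(1)+\int_{[s_J,1)}\big(f(s)+(1-s)f'(1)\big)\nu(\mathrm ds),$$
where $B_J$ does not depend on $p$. The last term tends to zero as $J\to\infty$. Since our space is finite-dimensional, we can fix $J$ so that its absolute value is at most $\|p\|/16$ for all $p$.

Take the points of $\sqrt{s_j}\,\Xi$ for $1\le j\le J$, and those of $\mathcal Z_\tau$ with $\tau=-B_J/(\gamma M)$. The latter contribute $\gamma Mf(1-\tau)\to B_Jf'(1)$. Let $e(p)$ be $\beta L(p)-\lambda(Wp)$ minus $\gamma$ times the sum of $p$ over the points taken so far. By (4.7), for large $n$,
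$$|e(p)|\le\|p\|/4,\qquad p\in u\mathcal P_{T-3}.$$

Extend $e$ by zero on the constants. The Hahn-Banach theorem in $L^1(\lambda)$ gives a function $F$ with $|F|\le1/4$, $\lambda(F)=0$ and $e(p)=\lambda(Fp)$. The function $(W+F)/\lambda(W)$ lifts to a probability density on $S^4$, bounded above and below by positive absolute constants. Moreover,
$$M_1\ge\frac1{2\gamma}\ge\frac{T^4}{2c_*^4}.$$
For small $c_*$, Lemma 3.1 provides $M_1$ points for this density in degree $T$. Adding their projections makes $D'$ vanish on $u\mathcal P_{T-3}$.

The number of points outside $\mathcal Z_\tau$ does not depend on $n$, and $M\tau$ is constant. So the boundedness hypothesis also holds, and Lemma 4.3 gives $\Delta_4(n,\gamma)=O(n^{-T/2})$. ∎

### 4.3. Dimension at least five

**Theorem 4.4.** *For fixed $d\ge5$ and $\gamma>0$, we have $\Delta_d(n,\gamma)=\Theta(1/n)$ as $n\to\infty$.*

*Proof.* A $3$-design with $n$ points, dilated by $\sqrt{dm_2}$, has $\varepsilon_1=\varepsilon_2=\varepsilon_3=0$. Lemma 3.2(ii) with $T=2$ gives the upper bound.

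Suppose that the distance is $o(1/n)$ along a subsequence. Lemma 3.3(ii) gives $\varepsilon_2=o(1)$ and $\varepsilon_4=o(\beta)$. Since $L(|x|^2)=dm_2$ and $L(|x|^4)=d(d+2)m_4/3$, we obtain
$$\frac1n\sum_j|x_j|^2\to\frac d4,\qquad\frac1n\sum_j|x_j|^4\to\frac{d(d+2)}{24}.$$
The Cauchy-Schwarz inequality requires $d^2/16\le d(d+2)/24$, that is, $d\le4$. ∎

## 5. Marginals of the simplex and B-splines

All the vectors constructed above are centered with identity covariance. For $\gamma=1$ they are therefore orthogonal projections of the uniform law on a centered regular simplex with identity covariance. Conversely, each such projection is a linear transformation of $\mathbf Y$. This proves the following.

**Corollary 5.1.** *Let $\mathbf V$ be uniform on a centered regular simplex with $n$ vertices, scaled to have identity covariance. For fixed $d$, the infimum of $\mathfrak d(P\mathbf V,\mathbf N)$ over matrices $P$ with $d$ orthonormal rows has the size given in the table of Section 1.*

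For $d=\gamma=1$, the density of $\sum_ja_jY_j$ is the B-spline of integral one with knots $a_1,\dots,a_n$ (Curry and Schoenberg (1966)). Theorem 4.1 thus has the following consequence.

**Corollary 5.2.** *The least $L^1$ distance between the standard Gaussian density and a single B-spline of integral one with $n$ knots, repetitions allowed, is $\exp(-\Theta(n^{1/3}\log n))$.*

**Example.** The lemmas also give the exact rate in Example 1 of Torrisi (2023), where $n$ is fixed and $\gamma\to\infty$. After multiplication by $d$, the vector considered there has nodes $\pm\frac{\sqrt d}2e_i$, with equal multiplicities. Then $\varepsilon_2=1/4$, so Lemma 3.3(ii) rules out the rate $o(1/\beta)$ along any subsequence.

Dilating the nodes by $\sqrt{1+1/\beta}$ gives $\varepsilon_1=\varepsilon_2=\varepsilon_3=0$, and Lemma 3.2(ii) applies with $T=2$. Undoing the dilation moves the Gaussian law by $O(1/\beta)$. In that example all five distances therefore have exact order $1/\beta$, so the rate $\beta^{-1/2}$ is not optimal there.

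## 6. Appendix

### 6.1. Proof of Lemma 3.2

Put $r^2=|\xi|^2+v^2$. Let $V$ be either $v+2\langle\xi,x_I\rangle$ with $I$ uniform on $\{1,\dots,n\}$, or $v+2|\xi|y$ with $y$ distributed according to $\rho$. In both cases $\mathbb EV^2\ge r^2$ and $\mathbb EV^4\le Cr^4$. The Paley-Zygmund inequality gives $\mathbb P(V^2\ge r^2/2)\ge c$. By (2.1),
$$|\Phi|,|\Psi|\le\big(1+r^2/(2\beta)\big)^{-c\beta}.$$
Hence, for fixed $j$, large $\beta$ and $R\le\sqrt\beta$,
$$\int_{r>R}(1+r)^j(|\Phi|+|\Psi|)\,\mathrm d\xi\,\mathrm dv\le C_je^{-cR^2}.\tag{6.1}$$

Let $\phi$ be the characteristic function of $\mathbf X$, and let $g_\beta$ be the density of $G/\sqrt\beta$. The function $\Phi(\xi,\cdot)$ is the Fourier transform of $s\mapsto g_\beta(s)\phi(s\xi/\sqrt\beta)$. Inverting at $s=\sqrt\beta$, and doing the same for $\Psi$, gives
$$\phi(\xi)=c_\beta\int e^{-iv\sqrt\beta}\,\Phi(\xi,v)\,\mathrm dv,\qquad e^{-|\xi|^2/2}=c_\beta\int e^{-iv\sqrt\beta}\,\Psi(\xi,v)\,\mathrm dv.\tag{6.2}$$
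Here $c_\beta=1/(2\pi g_\beta(\sqrt\beta))$ is bounded, by Stirling's formula. In particular $\phi$ is integrable, and $\mathbf X$ has a density $f$.

*Proof of Part (i).* Take $R=\beta^{1/4}$. Both exponents in (2.1) have nonpositive real part, so $|\Phi-\Psi|\le|H|$. By (2.2) with $K=T$, this is at most $\beta(C\beta^{-1/4})^T$ when $r\le R$. Relations (6.1) and (6.2) give
$$\|f-\varphi\|_\infty\le CR^{d+1}\beta(C\beta^{-1/4})^T+Ce^{-c\sqrt\beta}\le\beta^{C_d-T/5},$$
where we used $T\le\beta^{1/3}$. In (3.2), apply this estimate for $|x|\le R$ and the bound $(\varphi-f)_+\le\varphi$ elsewhere. The claim follows after increasing $C_d$.

*Proof of Part (ii).* Take $R=\log\beta$ and
$$Q(\xi)=\sum_{k=T}^{T+2}\frac{(2i)^k}{k\beta^{k/2}}D(\langle\xi,\cdot\rangle^k).$$
The nodes are bounded, so $\varepsilon_{T+2}=O(\beta)$. The coefficients of $Q$ are therefore $O(\beta^{-T/2})$. By (2.2) with $K=T+3$, uniformly for $r\le R$,
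$$e^H=1+Q(\xi)+O\big(\beta^{-(T+1)/2}\log^C\beta\big).$$
Multiply by $\Psi$, use (6.1) and (6.2), and invert the Fourier transform in $\xi$. We obtain
$$|f(x)-\varphi(x)|\le C\beta^{-T/2}(1+|x|)^{T+2}\varphi(x)+C\beta^{-(T+1)/2}\log^C\beta.$$
Splitting (3.2) at $|x|=R$ as before proves the claim. ∎

### 6.2. Proof of Lemma 3.3

We set $v=0$ and omit it from the notation. Conditioning on $G$ in (3.1) shows that, for each Schwartz function $g$,
$$|\mathbb Eg(G\mathbf X/\beta)-\mathbb Eg(G\mathbf N/\beta)|\le C_g\,\mathfrak d(\mathbf X,\mathbf N).\tag{6.3}$$
Both vectors thus converge in law to $\mathbf N$, so $\Phi$ and $\Psi$ tend to $e^{-|\xi|^2/2}$ locally uniformly. Since $H$ is continuous and $H(0)=0$, it follows that $H\to0$ locally uniformly.

*Proof of Part (i).* With $s_j=4\langle\xi,x_j\rangle^2/\beta$, formula (2.1) gives
$$\gamma\sum_j\log\Big(1+\frac{s_j^2}{1+2s_j}\Big)=2\log|\Phi(\sqrt2\,\xi)|-4\log|\Phi(\xi)|\to0.$$
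Hence $\max_js_j\to0$. Apply this to each coordinate vector $\xi$.

*Proof of Part (ii).* Fix an even integer $K\ge T+2$, and put
$$Q(\xi)=\sum_{k=1}^K\frac{(2i)^k}{k\beta^{k/2}}D(\langle\xi,\cdot\rangle^k),\qquad q=\max_{k\le K}\beta^{-k/2}\varepsilon_k.$$
Every fixed norm of $Q$ is comparable to $q$. For $|\xi|\le1$, Part (i) and the evenness of $K$ give
$$\gamma\sum_j|\langle\xi,x_j\rangle|^{K+1}\le o(\sqrt\beta)\,(\varepsilon_K+\beta m_K).$$
Thus (2.2), with $K+1$ in place of $K$, yields $H=Q+o(q+\beta^{-T/2})$ uniformly on the unit ball. Since $H\to0$,
$$\Phi-\Psi=\Psi(e^H-1)=e^{-|\xi|^2/2}Q+o(q+\beta^{-T/2}).$$

Integrate this relation against $\psi(\xi)\xi^\alpha$ for the multi-indices $|\alpha|\le K$, where $\psi\ge0$ is a nonzero smooth function supported in the unit ball. By (6.3), the integrals of the left-hand side are $o(\beta^{-T/2})$. The largest modulus of the integrals of $e^{-|\xi|^2/2}Q$ is a norm of $Q$. Hence $q=o(q+\beta^{-T/2})$, that is, $q=o(\beta^{-T/2})$. As $K$ can be arbitrarily large, the claim follows. ∎

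### 6.3. Proof of Lemma 3.4

Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Apply (3.1) to $x^k\chi(x/\beta)$ and bound the Gaussian tail. This gives
$$|\mathbb EX^k-\mathbb EN^k|\le\beta^{Ck}\big(\mathfrak d(X,N)+e^{-\beta}\big),\qquad 1\le k\le\sqrt\beta.$$
Since $\mathbb EG^k\le(2\beta)^k$, the same estimate holds for $GX$ and $GN$ with a larger $C$. The $k$-th moments of these two variables are at most $(2\beta^2)^k$ in absolute value.

A cumulant of order $k$ is a sum of at most $k^k$ products of moments of total order $k$, with coefficients bounded by $k!$. Replacing the factors one at a time shows that the $k$-th cumulants of $GX$ and $GN$ differ by at most $\beta^{Ck}(\mathfrak d(X,N)+e^{-\beta})$. By (2.1), the absolute value of this difference is $(k-1)!\,(2\sqrt\beta)^k\varepsilon_k\ge\varepsilon_k$. ∎

### 6.4. Proof of Lemma 3.5

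*Proof of Part (i).* By Lemma 2.1(iii), the formal series $g(z)=\sum_k2^km_kz^{-k-1}$ satisfies
$$zg-1=g^2-g'/\beta.$$
Substitute $z=q+1/q$ and $s=q^2$. The generating function of the $U_k$ gives $g=q(1+V(s))$, where $V(s)=\sum_{k\ge1}\alpha_ks^k$. The equation becomes
$$(1-s)V=sV^2+\frac{s}{\beta(1-s)}\sum_{k\ge0}(2k+1)\alpha_ks^k.$$
Therefore $\alpha_1=1/\beta$ and, for $k\ge2$,
$$\alpha_k-\alpha_{k-1}=\frac1\beta+\sum_{j=1}^{k-2}\alpha_j\alpha_{k-1-j}+\frac1\beta\sum_{j=1}^{k-1}(2j+1)\alpha_j.\tag{6.4}$$
Positivity and monotonicity follow by induction. If $\alpha_j\le2j/\beta$ for $1\le j<k$, then the right-hand side is at most $1/\beta+2k^3/\beta^2$. This is at most $2/\beta$ when $2k^3\le\beta$, which proves the bound.

*Proof of Part (ii).* By (6.4), $\beta\alpha_k\to k$ for each $k\ge1$. Let $\sigma$ be the semicircle law on $[-1,1]$, which is the law of a coordinate on $S^3$. Checking on the basis $U_{2k}$, we find that for every even polynomial $p$,
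$$\beta(\rho(p)-\sigma(p))\to\frac{p(1)}2-\frac1{2\pi}\int_{-1}^1\frac{p(y)}{\sqrt{1-y^2}}\,\mathrm dy.$$
This is the correction to the semicircle law familiar from Gaussian beta ensembles (Johansson (1998)).

We have $\sigma(y^{2k})=(1/2)_k/(2)_k$, and the corresponding arcsine moment is $(k+1)\sigma(y^{2k})$. By rotation invariance, $L(|x|^{2k})=m_{2k}/\sigma(y^{2k})$. Hence $\beta L(u)=\beta(1-4m_2)=-1$, and
$$\beta\big(L(|x|^{2k})-1\big)\to\frac12\Big(\frac{(2)_k}{(1/2)_k}-k-1\Big).$$
Taking second differences in $k$ gives
$$\beta L(u^2|x|^{2k})\to\frac{(2)_k}{2\,(5/2)_k}=\frac12\lambda(|x|^{2k}).$$
Averaging over rotations extends this to every polynomial $q$ in place of $|x|^{2k}$. Finally, if $p$ is divisible by $u$, then $f(|x|^2)+uf'(1)$ is divisible by $u^2$, and (3.3) follows. ∎
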